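# Graph Laplacians can converge to the wrong operator on rough isometric embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belkin and Niyogi proved that the Gaussian graph Laplacian of a uniform sample from a smoothly and isometrically embedded closed manifold converges pointwise to the Laplace–Beltrami operator $\Delta$. We determine which pointwise limits can occur when the embedding is only of class $C^{1,\alpha}$, while the metric and the test functions stay smooth.

For every closed Riemannian $k$-manifold, every $0<\alpha<1/2$ and every measurable vector field $V$, we construct a $C^{1,\alpha}$ isometric embedding of high codimension on which the graph Laplacian converges almost everywhere to $\Delta+V$. No other limits are possible, and for $\alpha\ge 1/2$ the field must vanish almost everywhere. For continuous $V\not\equiv0$ and $\alpha<1/2$, the infimum over all such embeddings of the Hausdorff dimension of the exceptional set is exactly $k-1+2\alpha$.

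*Keywords:* Graph Laplacian; Laplace–Beltrami operator; Isometric embedding; Convex integration

## 1. Introduction

Laplacian-based learning methods replace an unknown manifold by a weighted graph on the data. The weights come from distances in the ambient space, whereas the operator to be estimated is intrinsic. The theorem of Belkin and Niyogi [3] justifies this substitution: in the limit, the graph Laplacian does not depend on how the manifold was embedded. Their proof uses the smoothness of the embedding through one estimate, [3, Lemma 4.3], which says that squared chordal and geodesic distances differ only at fourth order.

For a rough embedding one expects that the graph Laplacian may oscillate or blow up. It seems much less likely that it could converge to a different operator. The matrices are symmetric, the sample is uniform, and for every $C^1$ isometric embedding the expected operators converge to $\Delta$ in the sense of distributions.

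We show that this does happen, and classify the resulting limits. For $\alpha<1/2$, a $C^{1,\alpha}$ isometric embedding in high codimension can add any prescribed measurable first-order term to the almost everywhere limit. For instance, there is a closed $C^{1,\alpha}$ curve on which the graph Laplacians of a uniform sample converge almost everywhere to $-f''+f'$, for every smooth function $f$ of arc length. This operator is not symmetric with respect to any positive density. We also show that the exponent $1/2$ is sharp, and find how small the exceptional set can be.

### 1.1. Prior work

For smooth submanifolds, the pointwise theory has been refined to cover other kernels, normalizations and rates [7,10,11,17]. Xu and Singer [20] isolated the fourth-order distance estimate as the main hypothesis in general metric spaces. Xu [19] showed that it holds for every smooth, nondegenerate, symmetric divergence, because symmetry removes the cubic term. Our examples show that, without smoothness, an arbitrary cubic effect can survive at almost every point, even for Euclidean distance.

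Different limits are known to arise from nonuniform densities [3,7], other graph constructions [18] and non-Euclidean norms [13]. Anomalous behavior near boundaries and singular strata is described in [1,4]. Here the density is uniform, the kernel is the Euclidean Gaussian, and the manifold has continuously varying tangent planes and no boundary. We know of no earlier example of a wrong limit in this setting.

The closest geometric results are due to De Lellis and Inauen [9] and Cao and Inauen [6]. They show that $C^{1,1/2}$ is the threshold for the tangential and Levi-Civita connections to agree, with counterexamples along a hypersurface. The quadratic gain behind this exponent appears in the commutator estimate of [8].

Our construction uses Nash's spirals [15], mollification as in [8], Assouad's device of assigning scales cyclically to blocks of coordinates [2], and Källén's embedding theorem [12]. The statement is modelled on Lusin's theorem that every finite measurable function is almost everywhere a derivative [14]. The category argument in Section 6 is of the kind used for removable singularities [5].

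## 2. Basic objects

Let $(\mathcal M,g)$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $k\ge1$. We write $dq$ for its volume measure, $\Delta=-\operatorname{div}\nabla$, and $\|\cdot\|_i$ for the $C^i$ norm. For a $C^1$ map $z$ into a Euclidean space, $z^*e$ is the quadratic form $v\mapsto|dz(v)|^2$. An *isometric embedding* is an injective $C^1$ map $u:\mathcal M\to\mathbb R^N$ with $u^*e=g$.

By Nash's theorem [16] there is a smooth isometric embedding. We fix one,
$$\iota=(\phi_1,\dots,\phi_L):\mathcal M\to\mathbb R^L .$$

**Point cloud Laplace operator.** Given an isometric embedding $u$ and independent uniform points $x_1,x_2,\dots$ of $\mathcal M$, put
$$K_t(p,q)=(4\pi t)^{-k/2}e^{-\frac{|u(p)-u(q)|^2}{4t}},\qquad 
\mathbf L_n^tf(p)=\frac{\operatorname{vol}(\mathcal M)}{nt}\sum_{i=1}^nK_t(p,x_i)\big(f(p)-f(x_i)\big).$$
This is the operator of [3] with the scaling factors included. As in [3], test functions are functions on $\mathcal M$, and their smoothness is intrinsic.

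**Functional approximation.** The expectation of $\mathbf L_n^tf(p)$ is
$$\mathbf L^tf(p)=\frac1t\int_{\mathcal M}K_t(p,q)\big(f(p)-f(q)\big)\,dq .$$

**Bandwidths.** A sequence $t_n\to0$ is *admissible* if $nt_n^{k/2+1}/\log n\to\infty$. The bandwidths $n^{-1/(k+2+a)}$, $a>0$, of [3] are admissible.

**Drift.** We say that $u$ has *drift* $V(p)\in T_p\mathcal M$ at $p$ if
$$\lim_{t\to0}\mathbf L^tf(p)=\Delta f(p)+\langle V(p),\nabla f(p)\rangle\quad\text{for all }f\in C^3(\mathcal M).$$
Taking the limit along a sequence defines the *drift along* that sequence.

## 3. Main result

**Theorem 3.1.** *Let $0<\alpha<1/2$ and let $V$ be a measurable vector field on $\mathcal M$. There is a $C^{1,\alpha}$ isometric embedding $u:\mathcal M\to\mathbb R^N$ with drift $V(p)$ at almost every $p$. At each such point and for each admissible sequence, almost surely*
$$\lim_{n\to\infty}\ \sup_{\|f\|_3\le1}\big|\mathbf L_n^{t_n}f(p)-\Delta f(p)-\langle V(p),\nabla f(p)\rangle\big|=0. \tag{1}$$
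*The dimension $N$ depends only on $L$ and $\alpha$, and $u$ can be taken arbitrarily $C^1$-close to $(\iota,0)$.*

Conversely, Lemmas 4.1 and 4.2 show that for any isometric embedding, every pointwise limit along an admissible sequence has this form with $V$ measurable. They also show that (1) holds wherever the drift exists. We therefore state the other results in terms of the drift.

**Theorem 3.2.** *Let $0<\alpha<1/2$ and let $V$ be a continuous vector field.*

(i) *For every $s\in(2\alpha,1)$ there is a $C^{1,\alpha}$ isometric embedding into some $\mathbb R^N$ with drift $V$ outside a set of Hausdorff dimension at most $k-1+s$.*

(ii) *For every $\epsilon>0$ there are a compact set $X$ with $\operatorname{vol}(\mathcal M\setminus X)<\epsilon$ and a $C^{1,\alpha}$ isometric embedding into some $\mathbb R^N$ whose drift exists at every point, equals $V$ on $X$, and vanishes off $X$.*

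Thus even convergence at every point does not identify the limit. The next theorem shows that neither $1/2$ nor $k-1+2\alpha$ can be improved, in any codimension.

**Theorem 3.3.** *Let $u$ be a $C^{1,\alpha}$ isometric embedding, and consider its drift along any fixed sequence $t_n\to0$.*

(i) *Let $0<\alpha<1/2$. Suppose that the drift exists outside a set $Z$ of finite $(k-1+2\alpha)$-dimensional Hausdorff measure. Then it vanishes on a subset of positive volume of every nonempty open set. In particular, if it agrees off $Z$ with a continuous field $V$, then $V\equiv0$.*

(ii) *If $1/2\le\alpha\le1$, the drift vanishes at almost every point where it exists.*

We do not determine whether $s=2\alpha$ is attainable, or whether wrong limits occur for hypersurfaces.

### 3.1. Sawtooth functions and helices

Here is the idea for a curve. This informal discussion is not used in the proofs.

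Let $\sigma_j(\xi)$ be the remainder of $\xi$ modulo $\ell_j$, where $\ell_j\to0$. These functions tend uniformly to zero, yet each has slope one away from its jumps. The difference $\sigma_j-\sigma_{j+1}$ is a step function. Superpose helices of increasing frequencies, and give the $j$th one squared transverse speed $\sigma_j-\sigma_{j+1}$ plus a constant. Near a typical point each helix has constant speed, so it looks the same forwards and backwards.

A chord of length $r$ misses the length stored in the helices that are too fine for it, say those with $j\ge J$. Their squared speeds add up to $\sigma_J$ plus a constant, which has slope one however large $J$ is. The forward and backward squared chords therefore differ at order $r^3$, and this produces a drift.

A helix must turn many times on each step, so its frequency $\lambda$ must satisfy $\lambda^{-1}\ll\ell_{j+1}$. Regularity $C^{1,\alpha}$ requires $\ell_j\lesssim\lambda^{-2\alpha}$. The two requirements are compatible when $\alpha<1/2$.

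## 4. Proof of the main results

### 4.1. Chords and first moments

Throughout, $v\in T_p\mathcal M$, $r=|v|$ and $q=\exp_pv$. For a $C^1$ map $z$, let $z'(\xi)$ be its derivative along the geodesic $\xi\mapsto\exp_p(\xi v/r)$. Its *defect* is
$$D_z(v)=r\int_0^r|z'|^2\,d\xi-|z(q)-z(p)|^2=\frac12\int_0^r\!\!\int_0^r|z'(\xi)-z'(\xi')|^2\,d\xi\,d\xi'. \tag{2}$$
The defect is additive over coordinates. It is $O(r^{2+2\gamma})$ if $z\in C^{1,\gamma}$, $0<\gamma\le1$, and uniformly $o(r^2)$ if $z\in C^1$.

For an isometric embedding, $|u(q)-u(p)|^2=r^2-D_u(v)$. Injectivity and compactness then give $c>0$ such that
$$K_t(p,q)\le Ct^{-k/2}e^{-c\operatorname{dist}(p,q)^2/t}. \tag{3}$$

For small $t$, put $R=\sqrt t\log(1/t)$ and $B=\{v\in T_p\mathcal M:|v|\le R\}$. Define the continuous vector field
$$V^t(p)=-\frac1t\int_BK_t(p,\exp_pv)\,v\,dv .$$

**Lemma 4.1.** *For any isometric embedding, uniformly in $p$ and in $\|f\|_3\le1$,*
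$$\mathbf L^tf(p)=\Delta f(p)+\langle V^t(p),\nabla f(p)\rangle+o(1)\quad\text{as }t\to0 .$$

**Proof.** By (3), the complement of $\exp_pB$ contributes less than any power of $t$. On $B$ the volume density is $1+O(r^2)$, and
$$f(p)-f(q)=-df(v)-\tfrac12\nabla^2f(v,v)+O(r^3).$$
The terms of order $r^3$ contribute $O(\sqrt t)$, and the linear term gives $\langle V^t,\nabla f\rangle$. After rescaling $v$ by $\sqrt t$, the kernel converges locally uniformly to the Gaussian density with covariance $2I$, and is dominated by (3). So the quadratic term tends to $-\operatorname{tr}\nabla^2f=\Delta f$. □

In particular, the drift at $p$ exists exactly when $V^t(p)$ converges, and equals that limit.

**Lemma 4.2.** *For any isometric embedding, any $p$ and any admissible sequence, $\sup_{\|f\|_3\le1}|\mathbf L_n^{t_n}f(p)-\mathbf L^{t_n}f(p)|\to0$ almost surely.*

**Proof.** Fix a Lipschitz $f$. By (3), $\mathbf L_n^tf(p)$ is an average of independent variables bounded by $Ct^{-(k+1)/2}$, with second moments at most $Ct^{-k/2-1}$. By Bernstein's inequality, a deviation larger than $\epsilon$ has probability at most $2\exp(-c_\epsilon nt^{k/2+1})$. The Borel–Cantelli lemma gives almost sure convergence for this $f$.

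If $\|f\|_3\le1$, then $f-f(p)$ is a combination, with bounded coefficients, of finitely many fixed smooth functions, plus a remainder bounded by $Cf_0$, where $f_0=\operatorname{dist}(p,\cdot)^3$. The fixed functions are cut-off monomials of degrees one and two in normal coordinates. The remainder contributes at most $C(|\mathbf L_n^tf_0(p)|+|\mathbf L^tf_0(p)|)$. Since $\mathbf L^tf_0(p)=O(\sqrt t)$, it suffices to apply the first paragraph to $f_0$ and the monomials. □

### 4.2. Main proof

Both existence theorems follow from one statement.

**Proposition 4.3.** *Let $0<2\alpha<s<1$. There are an integer $N=N(L,\alpha,s)$ and a set $Z\subset\mathcal M$ of Hausdorff dimension at most $k-1+s$ with the following property. For any smooth vector fields $V_1,V_2,\dots$, there is a $C^{1,\alpha}$ isometric embedding into $\mathbb R^N$, arbitrarily $C^1$-close to $(\iota,0)$, with drift $\lim_iV_i(p)$ at every $p$ for which*
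$$\sum_i|V_{i+1}(p)-V_i(p)|<\infty \tag{4}$$
*and one of the following holds:*

(a) *$p\notin Z$;*

(b) *all but finitely many $V_i$ vanish on a common neighborhood of $p$.*

Its proof has three steps.

**Step 1. Reduction to a sequence of planar maps.** Section 4.3 combines infinitely many rapidly oscillating maps $\mathcal M\to\mathbb R^2$ into one finite-dimensional isometric embedding. Their defects add, up to $o(r^3)$.

**Step 2. Construction of the spirals.** Section 4.4 chooses these maps, and Section 4.5 computes the resulting chord lengths.

**Step 3. Analysis in the tangent space.** Section 4.6 evaluates the limit of $V^t(p)$.

**Proof of Theorem 3.1.** Take $s=\alpha+1/2$, so that $Z$ has volume zero. Choose smooth $V_i$ with $\operatorname{vol}\{|V_i-V|>2^{-i}\}<2^{-i}$. By the Borel–Cantelli lemma, at almost every point (4) holds and $V_i\to V$. Apply Proposition 4.3 and Lemmas 4.1 and 4.2. □

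**Proof of Theorem 3.2.** For (i), choose smooth $V_i$ with $\|V_i-V\|_0\le2^{-i}$.

For (ii), fix any $s\in(2\alpha,1)$ and a compact set $X\subset\mathcal M\setminus Z$ with $\operatorname{vol}(\mathcal M\setminus X)<\epsilon$. Let $\chi_i$ be smooth, equal to one on $X$, and supported within distance $1/i$ of $X$. Apply the proposition to the fields $\chi_iV_i$. Points of $X$ satisfy (4) and (a), and all other points satisfy (4) and (b). □

### 4.3. Reduction to a sequence of planar maps

**Proposition 4.4.** *Let $0<\alpha<\beta<1/2$, $\theta>1$ and $\lambda_\nu=2^{\theta^\nu}$. There is $N=N(L,\beta,\theta)$ such that the following holds for every $\epsilon>0$ and all sufficiently large $\nu_0$. Suppose that smooth maps $y_\nu:\mathcal M\to\mathbb R^2$, $\nu\ge\nu_0$, satisfy*
$$\|y_\nu\|_i\le\lambda_\nu^{\,i-1-\beta},\qquad0\le i\le4, \tag{5}$$
*and that $h=\sum_\nu y_\nu^*e$ is of class $C^2$. Then there is a $C^{1,\alpha}$ isometric embedding $u:\mathcal M\to\mathbb R^N$ with $\|u-(\iota,0)\|_1<\epsilon$ and*
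$$D_u(v)=\sum_\nu D_{y_\nu}(v)+o(r^3). \tag{6}$$

**Proof.** Choose an integer $m$ with $13\theta^{-m}\le\beta/8$, and a small $\eta>0$. Put $z_*=(\eta\iota,0,0):\mathcal M\to\mathbb R^{L+2}$. Constants in the iteration may depend on $\eta$, but not on $\nu$, $\nu_0$ or the maps $y_\nu$.

*Normal frames.* Suppose $|dz-dz_*|\le\eta/10$ in operator norm. Project the last two coordinate vectors onto the orthogonal complement of the image of $dz$, and orthonormalize them. This gives an $(L+2)\times2$ matrix $\mathcal F(dz)$ with orthonormal columns normal to $z$, which depends smoothly on $dz$.

*Iteration.* Set $z_\nu=z_*$ for $\nu_0-m\le\nu<\nu_0$. For $\nu\ge\nu_0$, abbreviate
$$z=z_{\nu-m},\qquad y=y_\nu,\qquad\lambda=\lambda_\nu,\qquad\kappa=\lambda^{\beta/8}\ge\lambda_{\nu-m}^{13}.$$
Let $\tilde z$ be the mollification of $z$ at scale $1/\lambda$ (Section 7.2), and define
$$F=\mathcal F(d\tilde z),\qquad z_\nu=z+Fy .$$
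We claim that, for large $\nu_0$, this is well defined and
$$\|z_\nu\|_4\le\lambda_\nu^3,\qquad\|z_\nu-z_{\nu-m}\|_i\le C\lambda_\nu^{i-1-\beta}\quad(0\le i\le4). \tag{7}$$

The first bound holds for the initial maps. Assume (7) at the earlier steps. Then
$$\|\tilde z-z_*\|_1\le C\kappa/\lambda+C\sum_{\nu'\ge\nu_0}\lambda_{\nu'}^{-\beta},$$
which is small, so $F$ is defined. The chain rule gives $\|F\|_3\le C\lambda_{\nu-m}^9$ and $\|F\|_4\le C\lambda_{\nu-m}^{12}+C\lambda\lambda_{\nu-m}^3$. Hence
$$\|z\|_4\le\kappa,\quad\|z-\tilde z\|_3\le C\kappa/\lambda,\quad\|F\|_0\le C,\quad\|F\|_3\le\kappa,\quad\|F\|_4\le\kappa\lambda. \tag{8}$$
The product rule and (5) give the second bound in (7). The first follows from $\kappa+C\lambda^{3-\beta}\le\lambda^3$.

By interpolation, the increments in (7) have $C^{1,\alpha}$ norm $O(\lambda_\nu^{\alpha-\beta})$. So the $z_\nu$ converge in $C^{1,\alpha}$ along each residue class modulo $m$. Call the limits $U_1,\dots,U_m$.

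*Metric error.* Since $F$ is normal to $\tilde z$,
$$E_\nu:=z_\nu^*e-z^*e-y^*e=2\langle d(z-\tilde z),F\,dy\rangle+2\langle dz+F\,dy,(dF)y\rangle+|(dF)y|^2 .$$
For $0\le i\le2$, the bounds (5), (7) and (8) give
$$\|F\,dy\|_i\le C\lambda^{i-\beta},\qquad\|dz+F\,dy\|_i\le C\lambda^i,\qquad\|(dF)y\|_i\le C\kappa\lambda^{i-1-\beta}.$$
Thus $\|E_\nu\|_i\le C\kappa\lambda^{i-1-\beta}$. By interpolation, $\|E_\nu\|_{C^{1,\beta/2}}\le C\lambda_\nu^{-3\beta/8}$, which is summable.

*Defect error.* Let $\delta$ denote the difference between values at two parameters $\xi,\xi'\in[0,r]$ on the geodesic. Then
$$\delta z_\nu'=\delta z'+F(\xi)\,\delta y'+H,\qquad H=(\delta F)\,y'(\xi')+\delta(F'y).$$
For $r\le1$ we have $|\delta z'|\le C\kappa r$, $|H|\le C\kappa\lambda^{-\beta}r$, and
$$|\delta y'|\le C\lambda^{-\beta}\min(1,\lambda r)\le C\lambda^{-\beta/2}r^{\beta/2}.$$
Expand the square and use $|F(\xi)\delta y'|=|\delta y'|$. This gives
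$$\big||\delta z_\nu'|^2-|\delta z'|^2-|\delta y'|^2\big|\le C\kappa^2\lambda^{-\beta/2}r^{1+\beta/2}=C\lambda^{-\beta/4}r^{1+\beta/2}.$$
Insert this in (2) and sum over $\nu$. Since $D_{z_*}=O(r^4)$,
$$\sum_{a=1}^mD_{U_a}=\sum_\nu D_{y_\nu}+O(r^{3+\beta/2}). \tag{9}$$

*Completion to an isometry.* The form $g_0=\eta^2g-h-\sum_\nu E_\nu$ is of class $C^{1,\beta/2}$. For large $\nu_0$ it lies between $\eta^2g/2$ and $2\eta^2g$, because $\|h\|_0\le C\sum_\nu\lambda_\nu^{-2\beta}$. Theorem 7.1 gives a map $U_0$ of class $C^{1,1/2+\beta/8}$ with $U_0^*e=g_0$. Its defect is $O(r^{3+\beta/4})$. Translate it to vanish at some point, and put
$$u=\Big(\sqrt{1-(m+1)\eta^2}\;\iota,\ U_0,\ U_1,\dots,U_m\Big).$$
Since $\sum_{a=1}^mU_a^*e=m\eta^2g+h+\sum_\nu E_\nu$, we have $u^*e=g$. The first component makes $u$ injective, and (6) follows from (9). Taking $\eta$ small and then $\nu_0$ large gives $\|u-(\iota,0)\|_1<\epsilon$. □

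### 4.4. Construction of the spirals

We now begin the proof of Proposition 4.3.

**Scales.** Choose $\beta\in(\alpha,s/2)$ and $\theta>1$ with $2\beta\theta^{8L}<s$. Put
$$\lambda_\nu=2^{\theta^\nu},\qquad\mu_j=\lambda_{4Lj},\qquad w_j=1/\mu_{j-1},\qquad\ell_j=w_j^{\,s}.$$
The $4L$ indices $\nu$ with $4Lj<\nu\le4L(j+1)$ form *stage $j$*. They satisfy $\mu_j\le\lambda_{\nu-1}$ and $\lambda_\nu\le\mu_{j+1}=\mu_{j-1}^{\theta^{8L}}$. Hence
$$j\sqrt{\ell_j}\,\lambda_\nu^\beta\to0\quad\text{as }j\to\infty. \tag{10}$$

**Sawtooth functions.** Let $\sigma_j$ be the convolution of $\xi\mapsto\xi-\ell_j\lfloor\xi/\ell_j\rfloor$ with a standard mollifier supported in $[-w_j,w_j]$. Then
$$0\le\sigma_j\le\ell_j,\qquad|\sigma_j^{(i)}|\le C_i\ell_jw_j^{-i},\qquad\sigma_j'(\xi)=1\ \text{ if }\operatorname{dist}(\xi,\ell_j\mathbb Z)\ge w_j .$$

Let $Y$ be the set of $\xi$ with $\operatorname{dist}(\xi,\ell_j\mathbb Z)<2w_j$ for infinitely many $j$. Its Hausdorff dimension is at most $s$, because $\sum_j\ell_j^{-1}w_j^{s'}<\infty$ for every $s'>s$. Define
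$$Z=\bigcup_{l=1}^L\{p:\ d\phi_l(p)\ne0,\ \phi_l(p)\in Y\}.$$
Where $d\phi_l\ne0$, the function $\phi_l$ is a local coordinate. So $Z$ is covered by countably many smooth images of subsets of $Y\times\mathbb R^{k-1}$, and has dimension at most $k-1+s$.

**Amplitudes.** The fields $W_l=-\frac32|\nabla\phi_l|^2\nabla\phi_l$ span every tangent space. So there are smooth one-forms $\omega_l$ with
$$v=\sum_l\omega_l(v)W_l\quad\text{for every tangent vector }v. \tag{11}$$
Let $c$ be either $\omega_l(V_i)$ or $\omega_l(V_i-V_{i+1})$. Take a smooth $\zeta$ with values in $[0,1]$, equal to one on $\operatorname{supp}c$ and supported within distance $1/i$ of it. (Take $\zeta=0$ if $c\equiv0$.) The *amplitudes* of $c$ are the smooth functions
$$\rho_\pm=\zeta\,\Big(\tfrac12\big(\sqrt{c^2+4^{-i}}\pm c\big)\Big)^{1/2}.$$
They satisfy
$$\rho_+^2-\rho_-^2=c,\qquad\rho_+^2+\rho_-^2\le|c|+2^{-i}. \tag{12}$$

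Choose $i(j)\to\infty$ with $i(j+1)-i(j)\in\{0,1\}$. Let it grow so slowly that, for large $j$, all amplitudes with index $i(j)$ have $C^4$ norm at most $j$. Put $b_{j,l}=\omega_l(V_{i(j)})$. We have assigned amplitudes to $b_{j,l}$, and also to $b_{j,l}-b_{j+1,l}$ when $i(j+1)>i(j)$. When $i(j+1)=i(j)$, this difference is zero and we give it zero amplitudes.

**Spirals.** For each $j$ and $l$, consider the two pairs
$$(c,\tau)=(b_{j,l},\ \sigma_j-\sigma_{j+1})\quad\text{(first kind)},\qquad(c,\tau)=(b_{j,l}-b_{j+1,l},\ \sigma_{j+1})\quad\text{(second kind)}.$$
In both cases $|\tau|\le\ell_j$. Assign the $4L$ indices of stage $j$ to the $4L$ choices of $l$, kind and sign $\pm$. For such an index $\nu$, let $\rho_\nu$ be the amplitude $\rho_\pm$ of $c$, and put
$$A_\nu=\frac{\sqrt{\ell_j}}{\lambda_\nu},\qquad\psi_\nu(\xi)=\frac1{A_\nu}\int_0^\xi\sqrt{2\ell_j\pm\tau},\qquad\Psi_\nu=\psi_\nu\circ\phi_l,$$
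$$y_\nu=A_\nu\rho_\nu\,(\cos\Psi_\nu,\ \sin\Psi_\nu).$$
Since $1/w_{j+1}=\mu_j\le\lambda_{\nu-1}$,
$$\lambda_\nu\le\psi_\nu'\le2\lambda_\nu,\qquad|\psi_\nu^{(i+1)}|\le C_i\lambda_\nu\lambda_{\nu-1}^i\quad(i\ge0). \tag{13}$$
Thus $\|y_\nu\|_i\le Cj\sqrt{\ell_j}\,\lambda_\nu^{i-1}$ for $i\le4$. By (10), this gives (5) for large $j$.

The metric induced by a spiral is
$$y_\nu^*e=A_\nu^2\,d\rho_\nu^2+\rho_\nu^2\big(2\ell_j\pm\tau(\phi_l)\big)\,d\phi_l^2 .$$
By (12), the terms containing $\tau$ in the four spirals with given $j$ and $l$ add up to
$$\big(b_{j,l}\,\sigma_j(\phi_l)-b_{j+1,l}\,\sigma_{j+1}(\phi_l)\big)\,d\phi_l^2 .$$
These telescope, and $|b_{j,l}\sigma_j|\le j^2\ell_j\to0$. So for large $J$,
$$h_J:=\sum_{\text{stages}\ \ge J}y_\nu^*e=\sum_lb_{J,l}\,\sigma_J(\phi_l)\,d\phi_l^2+\tilde h_J,\qquad\|\tilde h_J\|_2\le C\sum_{j\ge J}j^2\ell_j . \tag{14}$$
The series defining $\tilde h_J$ converges in $C^2$, so $h_J$ is of class $C^2$.

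Apply Proposition 4.4 to the spirals of all stages from a sufficiently large one onwards, and let $u$ be the resulting embedding. It remains to compute its drift.

### 4.5. Expansion of the chordal distance

Fix $p$ satisfying (4) and either (a) or (b). Put
$$V(p)=\lim_iV_i(p),\qquad T(v)=\sum_l\omega_l(V(p))\,d\phi_l(v)^3 .$$
By (4) and (12),
$$\sum_{\nu\text{ of the second kind}}\rho_\nu(p)^2<\infty. \tag{15}$$

Take a large $J$. In case (a), we may assume that $\operatorname{dist}(\phi_l(p),\ell_j\mathbb Z)\ge2w_j$ whenever $j\ge J$ and $d\phi_l(p)\ne0$. In case (b), we may assume that all $\rho_\nu$ and $b_{j,l}$ of stages $j\ge J$ vanish at $p$.

Call an index $\nu$ *active* if its stage is at least $J$, $\rho_\nu(p)\ne0$, and its coordinate function satisfies $d\phi_l(p)\ne0$. In case (b) there are no active indices.

**Notation.** We write $\epsilon_J$ for quantities, independent of $v$ and $t$, that tend to zero as $J\to\infty$. All other asymptotic notation refers to fixed $p$ and $J$. Put
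$$a_\nu=2A_\nu^2\rho_\nu(p)^2,\qquad\Theta_\nu(v)=\Psi_\nu(q)-\Psi_\nu(p).$$
By (5), (13) and $|\nabla\phi_l|\le1$,
$$a_\nu\le2\lambda_\nu^{-2-2\beta},\qquad|\Theta_\nu(v)|\le2\lambda_\nu r,\qquad|d\Psi_\nu(v)|\le2\lambda_\nu r. \tag{16}$$
An active index of stage $j$ is *low* if $\mu_jR\le1$. Otherwise it is *middle* if $\lambda_\nu\le1/t$, and *high* if $\lambda_\nu>1/t$.

**Lemma 4.5.** *There is a quadratic form $\Gamma$, independent of $t$, with $|\Gamma(v)-r^2|\le\epsilon_Jr^2$, such that for $v\in B$,*
$$|u(q)-u(p)|^2=\Gamma(v)+\sum_{\rm low}a_\nu\big(1-\cos d\Psi_\nu(v)\big)+\sum_{\rm middle}a_\nu\big(1-\cos\Theta_\nu(v)\big)-\tfrac12T(v)+\mathcal E,$$
*where $|\mathcal E|\le(\epsilon_J+o(1))r^3+O(t^2)$ as $t\to0$.*

**Proof.** The finitely many spirals before stage $J$ have defect $O(r^4)$. Use (6), the first formula in (2), and the Taylor expansion of $h_J$ along the geodesic. This gives
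$$|u(q)-u(p)|^2=r^2-h_J(v,v)-\tfrac12(\nabla_vh_J)(v,v)+\sum_{\text{stages}\ \ge J}|y_\nu(q)-y_\nu(p)|^2+o(r^3).$$
Differentiate (14). Since $\|b_{J,l}\|_1\le CJ^2$ and $|\sigma_J|\le\ell_J$, the term $(\nabla_vh_J)(v,v)$ differs by at most $\epsilon_Jr^3$ from
$$\sum_lb_{J,l}(p)\,\sigma_J'(\phi_l(p))\,d\phi_l(v)^3 .$$
Whenever $b_{J,l}(p)\,d\phi_l(p)\neq0$, our choice of $J$ gives $\sigma_J'(\phi_l(p))=1$. Hence $|(\nabla_vh_J)(v,v)-T(v)|\le\epsilon_Jr^3$.

For a spiral of stage $j$ we have $A_\nu^2\Theta_\nu^2\le4\ell_jr^2$, so
$$\begin{aligned}|y_\nu(q)-y_\nu(p)|^2&=A_\nu^2\big(\rho_\nu(q)-\rho_\nu(p)\big)^2+2A_\nu^2\rho_\nu(p)\rho_\nu(q)(1-\cos\Theta_\nu)\\&=A_\nu^2\,d\rho_\nu(v)^2+a_\nu(1-\cos\Theta_\nu)+O(j^2\ell_jr^3).\end{aligned}$$
The implied constant is independent of $\nu$ and $J$. If $d\phi_l(p)=0$, then $|\Theta_\nu|\le C\lambda_\nu r^2$, and the cosine term can be absorbed in the error. Thus only the cosine terms of active indices remain, and the errors sum to at most $\epsilon_Jr^3$. Take
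$$\Gamma(v)=r^2-h_J(v,v)+\sum_{\text{stages}\ \ge J}A_\nu^2\,d\rho_\nu(v)^2 .$$

By (16), the high indices contribute $O(t^2)$.

For a low index we have $R\le w_{j+1}\le w_j$. So $\sigma_j'=\sigma_{j+1}'=1$ within distance $R$ of $\phi_l(p)$. On that interval $\psi_\nu''=0$ for the first kind, and $2A_\nu^2\psi_\nu'\psi_\nu''=\pm1$ for the second kind. Taking the supremum over this interval,
$$|\cos\Theta_\nu(v)-\cos d\Psi_\nu(v)|\le2\lambda_\nu r\,|\Theta_\nu(v)-d\Psi_\nu(v)|\le C\lambda_\nu\big(\lambda_\nu+\sup|\psi_\nu''|\big)r^3 .$$
After multiplication by $a_\nu$, this is at most $Cj^2\ell_jr^3$ for the first kind, and at most $C(j^2\ell_j+\rho_\nu(p)^2)r^3$ for the second. By (15), the sum over low indices is at most $\epsilon_Jr^3$. □

### 4.6. Analysis in the tangent space

Put
$$S_0=\frac1{4t}\Big(\Gamma(v)+\sum_{\rm low}a_\nu\big(1-\cos d\Psi_\nu(v)\big)\Big),\qquad S_1=\frac1{4t}\sum_{\rm middle}a_\nu(1-\cos\Theta_\nu),$$
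and $G=(4\pi t)^{-k/2}e^{-S_0}$. The function $G$ is even in $v$. By (16),
$$|S_0-r^2/4t|+S_1\le\epsilon_Jr^2/t. \tag{17}$$
We take $J$ so large that this $\epsilon_J$ is at most $1/8$.

The function $S_1$ need not be even, but it oscillates too fast to affect the first moment.

**Lemma 4.6.** *As $t\to0$, $\displaystyle\int_BG\,e^{-S_1}\,v\,dv=o(t)$.*

**Proof.** For small $t$, a middle index satisfies
$$t^{-1/3}\le1/R<\lambda_{\nu-1}<\lambda_\nu\le1/t. \tag{18}$$
So there are at most $1+\log3/\log\theta$ middle indices. For each of them, $a_\nu/t\le2R^{2+2\beta}/t\le t^{\beta/2}$.

Replace $e^{-S_1}$ by its Taylor polynomial in $S_1$ of degree $\lceil2/\beta\rceil$. The error is $O(t)$ and contributes $O(t^{3/2})$ to the integral. The polynomial is a sum of boundedly many terms $\cos\Phi$ with bounded coefficients, where
$$\Phi=\sum_{\rm middle}n_\nu\Theta_\nu$$
and the $n_\nu$ are bounded integers. The term with all $n_\nu=0$ integrates to zero, because $G$ is even.

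For any other term, let $\nu$ be the largest index with $n_\nu\ne0$, and let $\phi_l$ be its coordinate function. Let $\partial$ denote differentiation in $T_p\mathcal M$ along the unit vector in the direction of $\nabla\phi_l(p)\ne0$. For small $t$ we have $\partial(\phi_l\circ\exp_p)\ge|\nabla\phi_l(p)|/2$ on $B$. By (13), on $B$,
$$|\partial\Phi|\ge c\lambda_\nu-C\lambda_{\nu-1}\ge\tfrac c2\lambda_\nu,\qquad|\partial^{i+1}\Phi|\le C_i\lambda_\nu\lambda_{\nu-1}^i .$$
With $\Lambda=\lambda_{\nu-1}\log^2(1/t)$, it follows that
$$|\partial^i(1/\partial\Phi)|\le C_i\lambda_\nu^{-1}\Lambda^i. \tag{19}$$

All low indices are smaller than $\nu$. So (16) gives $|\partial S_0|\le CR/t$, and $|\partial^iS_0|\le C_it^{-1}\lambda_{\nu-1}^{i-2}$ for $i\ge2$. By (18), the quantities $R/t$, $t^{-1/2}$ and $1/R$ are all at most $\Lambda$. Hence $|\partial^iS_0|\le C_i\Lambda^i$ for $i\ge1$.

Let $\chi$ be a smooth cutoff supported in the open unit ball and equal to one on the ball of radius $1/2$. Put $\mathcal A(v)=\chi(v/R)\,G(v)\,v$. By (17), inserting the cutoff changes the integral by less than any power of $t$. Since $S_0\ge0$,
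$$|\partial^i\mathcal A|\le C_it^{-k/2}\Lambda^i. \tag{20}$$

Now integrate $\int\mathcal A\cos\Phi\,dv$ by parts $i$ times. Each time, the amplitude $\mathcal A$ is replaced by $\pm\partial(\mathcal A/\partial\Phi)$, and cosine and sine are exchanged. By (18)–(20),
$$\Big|\int\mathcal A\cos\Phi\,dv\Big|\le C_it^{-k/2}\Big(\frac\Lambda{\lambda_\nu}\Big)^i\le C_it^{-k/2}\Big(t^{(\theta-1)/3}\log^2\frac1t\Big)^i .$$
For a large fixed $i$, this is $o(t)$. □

**Proof of Proposition 4.3.** On $B$ we have $r^3/t\le\sqrt t\log^3(1/t)\to0$. So Lemma 4.5 gives
$$K_t(p,\exp_pv)=G\,e^{-S_1}\Big(1+\frac{T(v)}{8t}+\mathcal E'\Big),\qquad|\mathcal E'|\le(\epsilon_J+o(1))\frac{r^3}t+O(t).$$
Substitute this in the definition of $V^t(p)$. The constant term contributes $o(1)$ by Lemma 4.6. By (17), the term $\mathcal E'$ contributes at most $\epsilon_J+o(1)$.

Again by (17), in the remaining term we may replace $Ge^{-S_1}$ by the Gaussian density $G_0=(4\pi t)^{-k/2}e^{-r^2/4t}$, and $B$ by $T_p\mathcal M$, at a cost of $\epsilon_J+o(1)$. For any vector $b$,
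$$\int G_0(v)\,\langle b,v\rangle^3\,v\,dv=12t^2|b|^2b .$$
Therefore, by (11),
$$-\frac1{8t^2}\int G_0(v)\,T(v)\,v\,dv=\sum_l\omega_l(V(p))\,W_l(p)=V(p).$$
We conclude that $\limsup_{t\to0}|V^t(p)-V(p)|\le\epsilon_J$. The left side does not depend on $J$, so it is zero. By Lemma 4.1, the drift at $p$ is $V(p)$. □

## 5. Arbitrary probability distribution

Let the sample have a smooth positive density $P$ with respect to the uniform probability measure, and keep the same formula for $\mathbf L_n^t$.

**Corollary 5.1.** *If $u$ has drift $V(p)$ at $p$, then for every $f\in C^3(\mathcal M)$ and every admissible sequence, almost surely*
$$\mathbf L_n^{t_n}f(p)\to P(p)\Delta f(p)+\big\langle P(p)V(p)-2\nabla P(p),\nabla f(p)\big\rangle .$$

**Proof.** As in [3, Section 5], the expectation equals $\mathbf L^t\tilde f(p)$, where $\tilde f=(f-f(p))P$. At $p$ we have $\nabla\tilde f=P\nabla f$ and $\Delta\tilde f=P\Delta f-2\langle\nabla P,\nabla f\rangle$. Since $P$ is bounded, the concentration argument of Lemma 4.2 applies unchanged. □

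For $\alpha<1/2$, the embedding can therefore imitate or conceal a sampling density. With $V=-2\nabla\log P$ in Theorem 3.1, a uniform sample yields the weighted Laplacian $-P^{-2}\operatorname{div}(P^2\nabla f)$ almost everywhere. With $V=2\nabla\log P$, a sample from $P$ yields $P\Delta f$, with no first-order term.

**Remark.** For any isometric embedding and smooth $f_1,f_2$, symmetry and the rescaling in Lemma 4.1 give
$$\int f_1\,\mathbf L^tf_2=\frac1{2t}\iint K_t(p,q)\big(f_1(p)-f_1(q)\big)\big(f_2(p)-f_2(q)\big)\,dp\,dq\ \to\ \int\langle\nabla f_1,\nabla f_2\rangle .$$
In our examples the same operators thus converge to $\Delta$ in the sense of distributions and to $\Delta+V$ almost everywhere.

## 6. Sharpness of the exponents

**Proof of Theorem 3.3.** We may assume $\alpha\le1/2$. Let $K_t^0$ be the kernel $K_t$ with geodesic distance in place of chordal distance. Put
$$\mathcal K_t(p,q)=\frac1t\,(K_t-K_t^0)(p,q)\,\big(\iota(p)-\iota(q)\big),\qquad e_t(p)=\int_{\mathcal M}\mathcal K_t(p,q)\,dq .$$
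Each $e_t$ is continuous. The proof of Lemma 4.1 applies to $K_t^0$, whose first moment vanishes. Hence $e_t=d\iota(V^t)+o(1)$. Wherever the drift $V$ along $t_n$ exists, $e_{t_n}\to d\iota(V)$.

Along a minimizing geodesic, $0\le K_t-K_t^0\le K_tD_u/4t$ and $D_u\le Cr^{2+2\alpha}$. By (3), after decreasing $c$,
$$|\mathcal K_t(p,q)|\le Ct^{\alpha-1/2}\,t^{-k/2}e^{-c\operatorname{dist}(p,q)^2/t}. \tag{21}$$

Let $Q$ be a coordinate cube of side $\delta$, lying in a fixed compact part of a chart. Since $\mathcal K_t$ is antisymmetric,
$$\int_Qe_t=\int_Q\int_{\mathcal M\setminus Q}\mathcal K_t(p,q)\,dq\,dp .$$
By (21), the inner integral is at most $Ct^{\alpha-1/2}\exp(-c\operatorname{dist}(p,\partial Q)^2/2t)$ in norm. Integrating over $Q$ gives
$$\Big|\int_Qe_t\Big|\le Ct^{\alpha-1/2}\delta^{k-1}\min(\delta,\sqrt t)\le C\delta^{k-1}\min(\delta,\sqrt t)^{2\alpha}. \tag{22}$$

(ii) For $\alpha=1/2$, the functions $e_t$ are uniformly bounded by (21), and their integrals over cubes tend to zero by (22). Approximating by finite unions of cubes, we get $\int_Ae_t\to0$ for every measurable set $A$. If the drift exists on $A$, bounded convergence gives $\int_Ad\iota(V)=0$. Since $A$ is arbitrary, the drift vanishes almost everywhere on the set where it exists.

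(i) Take a chart inside the given open set, and a closed dyadic cube $Q_0$ in it. The set $Z$ has finite Hausdorff measure in dimension $k-1+2\alpha<k$. So there is a countable family $\mathcal C$ of small closed dyadic cubes such that

- $Z\cap Q_0$ lies in the interior $\Omega$ of their union;
- $\sum_{Q\in\mathcal C}\operatorname{side}(Q)^{k-1+2\alpha}<\infty$;
- their total volume is less than $\operatorname{vol}(Q_0)$.

To obtain it, take a sufficiently fine Hausdorff cover and replace each member by $3^k$ dyadic cubes of comparable size.

Let $X$ be the support of the volume measure restricted to $Q_0\setminus\Omega$. It is compact, nonempty and disjoint from $Z$. For a dyadic cube $Q\subset Q_0$, the set $Q\setminus X$ is, up to a null set, either $Q$ itself or the union of the maximal cubes of $\mathcal C$ contained in $Q$. These cubes do not overlap. By (22) and dominated convergence for series,
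$$\int_{Q\cap X}e_t\to0\quad\text{for every dyadic }Q\subset Q_0. \tag{23}$$

The sequence $e_{t_n}$ converges at every point of $X$. So the closed sets $\{p\in X:\sup_n|e_{t_n}(p)|\le i\}$, $i=1,2,\dots$, cover $X$. By Baire's theorem there is an open set $O$ meeting $X$ such that the sequence is uniformly bounded on $O\cap X$. This set has positive volume, by the definition of $X$.

By (23) and bounded convergence, $\int_{Q\cap X}d\iota(V)=0$ for every dyadic $Q\subset O\cap Q_0$. Lebesgue's differentiation theorem gives $V=0$ almost everywhere on $O\cap X$. This proves the first assertion. The second follows because a continuous field with a dense set of zeros vanishes identically. □

## 7. Auxiliary results

### 7.1. Källén's theorem

We use the following case of the main theorem of [12].

**Theorem 7.1 (Källén).** *Let $g_0$ be a Riemannian metric of class $C^{1,b}$, $0<b<1$, on a smooth closed $k$-manifold. For every $0<\gamma<(1+b)/2$, it has an isometric embedding of class $C^{1,\gamma}$ into a Euclidean space whose dimension depends only on $k$.*

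For $k=1$ this is elementary: map the curve by arc length onto a round circle.

### 7.2. Mollification and interpolation

Mollification on $\mathcal M$ is defined by a fixed partition of unity and convolution in charts. If $\tilde z$ is the mollification of $z$ at a small scale $1/\lambda$, then
$$\|\tilde z\|_4\le C\|z\|_4,\qquad\|\tilde z\|_5\le C\lambda\|z\|_4,\qquad\|z-\tilde z\|_3\le C\lambda^{-1}\|z\|_4 .$$
We also use $\|z\|_{C^{1,\gamma}}\le C\|z\|_1^{1-\gamma}\|z\|_2^\gamma$ for $0<\gamma<1$. See, e.g., [6, Section 3].

### 7.3. Bernstein's inequality

If $X_1,\dots,X_n$ are independent and identically distributed, with $|X_1-\mathbb EX_1|\le M$ and variance at most $\sigma^2$, then
$$\mathbb P\Big[\Big|\frac1n\sum_iX_i-\mathbb EX_1\Big|>\epsilon\Big]\le2\exp\Big(-\frac{n\epsilon^2}{2\sigma^2+2M\epsilon/3}\Big).$$
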